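# A Short Convergence Proof for Learning Enabled Optimization with Non-parametric Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diao and Sen showed that the expected optimality gap of Robust LEON, an averaged subgradient method driven by non-parametric estimates, tends to zero. This paper derives their theorem from one pathwise inequality for a whole averaging window. The proof needs no recursion for expected distances, no projection onto the solution set, and no monotonicity of the bias. A moment bound that the original proof uses without listing it is made explicit, and an example shows that it cannot be omitted. A second short argument, which makes no use of the windows, shows that the iterates converge even without averaging.

**Keywords:** stochastic quasi-gradient method, biased oracle, iterate averaging, k-NN estimation, kernel estimation

## 1 Introduction

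Given a predictor $Z$, a response $W$ and an observation $z$, the model of Bertsimas and Kallus [1] is

$$\min_{x\in X}\ f(x,z)=\mathbb E[F(x,W)\mid Z=z]. \tag{1}$$

The conditional distribution is unknown. From a batch $\{(Z_i,W_i)\}_{i=1}^N$ one forms the estimates

$$\hat f_N(x)=\sum_{i=1}^N v_{N,i}F(x,W_i),\qquad \hat G_N(x)=\sum_{i=1}^N v_{N,i}G(x,W_i), \tag{2}$$

where $G$ is a subgradient of $F$ in $x$, and the weights depend on $z$ and on the batch. The Robust LEON algorithm of Diao and Sen [3] takes projected steps along $-\hat G_N$ and averages the iterates over growing windows. Their main result, [3, Theorem 1], says that the expected optimality gap vanishes when the bias of $\hat f_N$ decreases uniformly to zero.

Their proof establishes a one-step reduction lemma and applies it to a moving nearest minimizer. It then telescopes the resulting recursion, controls the bias by monotonicity, and specializes a weighted average to the windows.

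The shortest earlier route known to us is the standard analysis of averaged stochastic approximation, as in Nemirovski, Juditsky, Lan and Shapiro [8] or, in regret form, Zinkevich [10]. X. Hu et al. [6] and Y. Hu et al. [7, Theorem 3] extend it, for differentiable objectives, to oracles with biased function values. The latter bound is the closest to ours. That analysis also sets up a one-step recursion and telescopes it. For Robust LEON it needs a small repair as well, because the stepsize changes at the last point of each window.

Here the recursion, the telescoping and the repair are replaced by inequality (7), which can be read off from the algorithm. The complete proof consists of Lemma 1 and three displays. The saving over [3] is substantial. The saving over the standard analysis is modest: (7) is a summed form of the classical projection estimate, so we claim a shorter argument and not a new principle.

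One hypothesis needs attention first. In passing from (12a) to (12b), the proof in [3] uses $\mathbb E\|\hat G_N\|^2\le M_G^2$, where $M_G$ bounds $\|G\|$. This holds when the weights sum to at most one, but the listed assumptions only make them non-negative. Without some bound of this kind, the statement is false.

**Example 1.** *Let $Z$ and $W$ be independent and uniform on $[0,1]$. Take $X=[0,1]$, $F(x,w)=x$, $G=1$ and $x_0=1$. Put $v_{N,1}=4^N\,\mathbb I(Z_1\le 4^{-N})$, and let the other weights be zero. Then $\mathbb E\hat f_N(x)=x=f(x,z)$, so there is no bias, and the listed assumptions of [3] hold for every $z\in[0,1]$. With strictly increasing batch sizes, the probability that a nonzero weight ever occurs is at most $\sum_{N\ge1}4^{-N}=1/3$. Otherwise the algorithm never leaves $x_0$. The expected gap is therefore always at least $2/3$.*

We accordingly list the bound as a hypothesis, allowing any constant in place of $M_G$. With this necessary reading, Theorem 1 below contains [3, Theorem 1] in full. All comparisons refer to the preprint [3]; we have not consulted the later journal article [4].

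Section 2 gives the assumptions and the one lemma needed. Section 3 proves the theorem and then shows that averaging can be omitted. Sections 4 and 5, which are not part of the proof, verify the hypotheses for kNN and kernel weights.

## 2 Mathematical Setting for LEON

Fix $z$, write $f(x)=f(x,z)$, and let $c^*=\inf_X f$. Norms are Euclidean, and all maps are measurable. We use the standard property of the projection onto a closed convex set:

$$\|\Pi_X(u)-y\|\le\|u-y\|\qquad\text{for all } u \text{ and all } y\in X. \tag{3}$$

The labels A0–A5 follow [3].

**(A0)** (Weights) $v_{N,i}\ge0$.

**(A1)** (Support) $(Z,W)$ has a joint density, and $\mathbb P(\|Z-z\|\le r)>0$ for all $r>0$.

**(A2)** (Sampling) The data pairs are i.i.d. Update $l$ uses a fresh batch of deterministic size $N_l$, and $N_l\to\infty$.

**(A3)** (Feasible set) $X$ is compact and convex. To exclude a trivial case, it has more than one point.

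**(A4)** (Cost) Each $F(\cdot,w)$ is convex on $X$, with subgradient $G(\cdot,w)$. For each $x\in X$, $\mathbb E|F(x,W)|<\infty$ and $\|G(x,W)\|\le M_G$ a.s.

**(A5)** (Continuity in the predictor) There are $p>0$ and a continuous function $C$ such that, for each $x\in X$, $|f(x,Z)-f(x,z)|\le C(x)\|Z-z\|^p$ a.s.

Two further conditions concern the estimates (2).

**(B)** (Bias) Each $\hat f_N(x)$ is integrable, and $\varepsilon_N:=\sup_{x\in X}|\mathbb E\hat f_N(x)-f(x)|\to0$.

**(M)** (Moment) There is $L<\infty$ with $\mathbb E\|\hat G_N(x)\|^2\le L^2$ for all $x\in X$ and all $N$.

Condition (B) holds at every $z$ for which the bias bound $\delta_N(\cdot,z)$ of [3] tends uniformly to zero. Condition (M) is the bound discussed above. Assumptions (A1) and (A5) are used only in Sections 4 and 5.

The next inequality is Ermoliev's quasi-gradient property [5]; compare [3, Lemma 3].

**Lemma 1.** *Assume (A0), (A3), (A4), (B) and (M). For all $x,y\in X$,*

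$$f(x)-f(y)\le\mathbb E\langle\hat G_N(x),x-y\rangle+2\varepsilon_N. \tag{4}$$

*Moreover, $f$ is convex and $L$-Lipschitz, so it attains its minimum on $X$.*

*Proof.* The weights are non-negative, so $\hat f_N$ is convex and $\hat f_N(x)-\hat f_N(y)\le\langle\hat G_N(x),x-y\rangle$. Taking expectations gives (4). The right side of (4) is at most $L\|x-y\|+2\varepsilon_N$, and letting $N\to\infty$ gives the Lipschitz bound. Finally, $f$ is the limit of the convex functions $\mathbb E\hat f_N$. ■

**LEON Update Rule.** Given $x_l$ and a stepsize $\gamma_l>0$, draw a fresh batch of size $N_l$ and set

$$g_l=\hat G_{N_l}(x_l),\qquad x_{l+1}=\Pi_X(x_l-\gamma_lg_l). \tag{5}$$

The batch is independent of $x_l$. Hence (M) and (4) can be applied at $x=x_l$, conditionally on $x_l$.

## 3 Algorithmic Setting and Convergence

**Robust LEON** [3]

1. (Initialization) Choose $x_0\in X$ and positive integers $n,m$. Put $D_X=\max_{x\in X}\|x-x_0\|$. Generate $x_1,\dots,x_{n-1}$ by (5).
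2. (Windows) Split $\{n,n+1,\dots\}$ into consecutive blocks $I_1,I_2,\dots$ with $|I_q|=mq$. Generate the iterates with indices in $I_q$ by (5), using the stepsize $D_X/(M_G\sqrt{mq})$.
3. (Averaging) The $q$th output is $\tilde x_q=\frac1{mq}\sum_{l\in I_q}x_l$.

**Theorem 1** (Convergence of Robust LEON)**.** *Assume (A0), (A2)–(A4), (B) and (M), and put $A_q=\max_{l\in I_q}\varepsilon_{N_l}$. Then*

$$0\le\mathbb E[f(\tilde x_q)-c^*]\le 2A_q+\Big(2M_G+\frac{L^2}{2M_G}\Big)\frac{D_X}{\sqrt{mq}}. \tag{6}$$

*In particular, $\mathbb E[f(\tilde x_q)-c^*]\to0$ as $q\to\infty$.*

*Proof.* Write $T=mq$ and $\gamma=D_X/(M_G\sqrt T)$, and let all sums run over $l\in I_q$. Place the origin at a minimizer of $f$.

The first iterate of the window has norm at most $2D_X$. Every other iterate is $\Pi_X(x_l-\gamma g_l)$, where $l$ is the preceding index, so by (3) its norm is at most $\|x_l-\gamma g_l\|$. Therefore

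$$\sum\|x_l\|^2\le4D_X^2+\sum\|x_l-\gamma g_l\|^2. \tag{7}$$

Expand the squares on the right, cancel $\sum\|x_l\|^2$, and take expectations. By (M),

$$2\gamma\sum\mathbb E\langle g_l,x_l\rangle\le4D_X^2+T\gamma^2L^2.$$

Now convexity and (4) with $y=0$ give

$$\mathbb E[f(\tilde x_q)-c^*]\le\frac1T\sum\mathbb E[f(x_l)-f(0)]\le2A_q+\frac1T\sum\mathbb E\langle g_l,x_l\rangle\le2A_q+\frac{2D_X^2}{\gamma T}+\frac{\gamma L^2}{2}.$$

This is (6), and $A_q\to0$ because $N_l\to\infty$. ■

The last summand on the right of (7) is a spare non-negative term. This is why the change of stepsize at the end of the window needs no treatment.

For $L=M_G$, the bound is $2A_q+\frac52D_XM_G/\sqrt{mq}$, so the rate in [3, (28)] is recovered too. The factor 2 on the bias also appears in [3, (22a)], although it is dropped in the displays that follow there.

In [3], averaging is presented as the reason for convergence, and the plain update is said to lack a guarantee. The next result supplies one. Its proof applies the classical Lyapunov technique of stochastic approximation [2, 9] to the distance recursion also used in [3].

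**Theorem 2** (Convergence without averaging)**.** *Under the assumptions of Theorem 1, run (5) with any deterministic stepsizes such that $\gamma_l\to0$ and $\sum_l\gamma_l=\infty$. Then $\mathbb E[f(x_l)-c^*]\to0$.*

*Proof.* Let $d(x)$ be the distance from $x$ to the compact convex set of minimizers. Let $y_l$ be the minimizer nearest to $x_l$, and put $a_l=\mathbb E\,d(x_l)^2$. By (3), $d(x_{l+1})\le\|x_l-y_l-\gamma_lg_l\|$. Square this and apply (M) and (4) with $y=y_l$ to get

$$a_{l+1}\le a_l-2\gamma_l\,\mathbb E[f(x_l)-c^*]+\gamma_l\,(4\varepsilon_{N_l}+\gamma_lL^2). \tag{8}$$

Fix $\eta>0$. On the compact set $\{x\in X:d(x)^2\ge\eta\}$, the function $(f-c^*)/d^2$ is continuous and positive. Hence some $\kappa>0$ satisfies $2(f-c^*)\ge\kappa(d^2-\eta)$ on all of $X$.

For large $l$ we have $4\varepsilon_{N_l}+\gamma_lL^2\le\kappa\eta$ and $\kappa\gamma_l<1$. Then (8) gives

$$a_{l+1}-2\eta\le(1-\kappa\gamma_l)(a_l-2\eta).$$

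Since $\sum_l\gamma_l=\infty$, it follows that $\limsup_l a_l\le2\eta$. As $\eta$ is arbitrary, $a_l\to0$, and so $\mathbb E[f(x_l)-c^*]\le L\sqrt{a_l}\to0$. ■

The stepsizes of Robust LEON satisfy both conditions, and $\mathbb Ef(\tilde x_q)\le\max_{l\in I_q}\mathbb Ef(x_l)$ by convexity. Theorem 2 thus gives a second proof of the limit in Theorem 1, though not of the rate.

## 4 The Case of kNN Estimation

The bias no longer has to be monotone, so neither the monotonicity arguments nor the appeals to Dini's theorem in [3] are needed. One estimate serves for all the weights considered there. Put $V_N=\sum_iv_{N,i}$ and $\bar C=\max_XC$.

**Lemma 2.** *Assume (A0)–(A5). Suppose that, for each $N$, the weights are bounded functions of $Z_1,\dots,Z_N$ and of independent tie-breaking variables. Then, for $x\in X$,*

$$\big|\mathbb E\hat f_N(x)-f(x)\,\mathbb EV_N\big|\le\bar C\;\mathbb E\sum_{i=1}^Nv_{N,i}\|Z_i-z\|^p.$$

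*Proof.* See the Appendix. ■

**Corollary 1** (Robust LEON-kNN)**.** *Assume (A0)–(A5) and let $Z$ be bounded. Fix $k$, and in each batch of size $N\ge k$ give weight $1/k$ to the $k$ nearest neighbors of $z$. Then Theorems 1 and 2 apply.*

*Proof.* Since $V_N=1$, (M) holds with $L=M_G$. Let $R_N$ be the distance from $z$ to its $k$th nearest neighbor. Lemma 2 gives $\varepsilon_N\le\bar C\,\mathbb ER_N^p$. By (A1) and the law of large numbers, each ball around $z$ contains at least $k$ sample points with probability tending to one. Thus $R_N\to0$ in probability. The $R_N$ are uniformly bounded, so (B) follows. ■

## 5 The Case of Kernel Estimation

Let $n_z$ be the dimension of $Z$, and let $h_N=cN^{-\beta}$ with $c>0$ and $0<\beta<1/n_z$. Let $K$ take values in $[0,1]$, vanish outside the unit ball, and be at least $1/2$ on the ball of radius $1/2$. The naive, Epanechnikov and quartic kernels all qualify.

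Put $K_{N,i}=K((z-Z_i)/h_N)$ and $\mu_N=\mathbb EK_{N,1}$, which is positive by (A1). Consider the weights

$$\text{(a)}\quad v_{N,i}=\frac{K_{N,i}}{N\mu_N},\qquad\qquad\text{(b)}\quad v_{N,i}=\frac{K_{N,i}}{\sum_jK_{N,j}}\quad(\text{with }0/0=0).$$

Choice (a) is the one analyzed in [3]. Its weights can sum to more than one, which is the reason for allowing $L>M_G$. Choice (b) is the Nadaraya–Watson estimator, for which [3, Section 7] leaves a direct proof open.

**Corollary 2** (Robust LEON-kernel)**.** *Assume (A0)–(A5). If $N\mu_N\to\infty$, then Theorems 1 and 2 apply to both (a) and (b). The condition $N\mu_N\to\infty$ holds for almost every $z$ under the law of $Z$.*

*Proof.* See the Appendix, which also shows that the exceptional values of $z$ cannot be ignored. ■

## 6 Conclusions

The convergence of Robust LEON follows from the quasi-gradient inequality (4) and the window inequality (7). The estimator enters only through a vanishing bias and a bounded second moment. Averaging gives the explicit bound (6), while convergence itself already holds for the plain update.

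## Appendix

### Proof of Lemma 2

As in the bias calculations of [3], condition on the predictors and the tie-breaking variables. This gives $\mathbb E[v_{N,i}F(x,W_i)]=\mathbb E[v_{N,i}f(x,Z_i)]$. Hence

$$\mathbb E\hat f_N(x)-f(x)\,\mathbb EV_N=\mathbb E\sum_iv_{N,i}\big(f(x,Z_i)-f(x,z)\big),$$

and (A5) yields the claim. ■

### Proof of Corollary 2

For (a), $\mathbb EV_N=1$, and a weight vanishes unless $\|Z_i-z\|\le h_N$. Lemma 2 gives $\varepsilon_N\le\bar Ch_N^p$, which proves (B). By independence and $K^2\le K$,

$$\mathbb E\|\hat G_N(x)\|^2\le M_G^2\,\mathbb EV_N^2\le M_G^2\Big(1+\frac1{N\mu_N}\Big).$$

This proves (M). In particular, $f$ is bounded on $X$ by Lemma 1.

For (b), $V_N\in\{0,1\}$, so (M) holds with $L=M_G$. Since $\mathbb P(K_{N,1}>0)\ge\mu_N$, we have $1-\mathbb EV_N\le(1-\mu_N)^N\le e^{-N\mu_N}$. Lemma 2 then gives

$$\varepsilon_N\le\bar Ch_N^p+e^{-N\mu_N}\max_X|f|\to0.$$

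Finally, the Lebesgue differentiation theorem says that the averages of an integrable function over shrinking balls converge to its value at almost every center. Apply it to the density of $Z$. For almost every $z$ under the law of $Z$, the ratio $\mathbb P(\|Z-z\|\le r)/r^{n_z}$ then has a positive limit as $r\to0$. Since $\mu_N\ge\frac12\mathbb P(\|Z-z\|\le h_N/2)$ and $Nh_N^{n_z}\to\infty$, we obtain $N\mu_N\to\infty$. ■

### An exceptional predictor

Keep $X$, $F$, $W$ and $x_0$ from Example 1, with strictly increasing batch sizes. Let $Z$ be independent of $W$, with $\mathbb P(Z\le t)=e^{1-1/t}$ for $0<t\le1$. Take $z=0$ and $h_N=1/(2\sqrt N)$. Assumptions (A0)–(A5) hold for both (a) and (b).

The probability that no batch ever contains a predictor within its bandwidth of $z$ is at least

$$\prod_{N\ge1}\big(1-e^{1-2\sqrt N}\big)^N,$$

which is positive because $\sum_NNe^{-2\sqrt N}<\infty$. On that event the iterates stay at $x_0$, so the expected gap does not tend to zero.
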